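\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Remove}{\textsc{Remove}}
\newcommand{\Swap}{\textsc{Swap}}

\title{Robustness Levels of Approval-Based Multiwinner Rules\\ with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faliszewski, Gawron, and Kusek showed that under PAV, and under several related rules, changing one approval in an election with $k^2+1$ voters can replace a whole committee of size $k$. We ask how small such an electorate can be. For PAV and even $k$, we prove that $(2+o(1))\log k/\log\log k$ voters are necessary and sufficient. More generally, consider a Thiele rule with nonincreasing weights and elections with $n$ voters. The largest number of members that one changed approval can force out, over all committee sizes, is $1$, $\Theta(n)$, or $n^{(1/2+o(1))n}$, depending on whether the weights drop never, finitely often, or infinitely often. In contrast, for GreedyPAV and Phragm\'en four voters suffice for every $k$, given a suitable tie-breaking order.
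\end{abstract}

\section{Introduction}

Large committees are often chosen by small groups. A few jurors pick the films for a festival, and a small panel selects hundreds of proposals to fund. Such voters fill in long ballots, so it is natural to ask how much harm one wrong entry can do. Faliszewski, Gawron, and Kusek~\cite{fgk} studied this question using the \emph{robustness level} of Bredereck et al.~\cite{bredereck}, that is, the worst-case number of committee members who must leave after one approval is added, removed, or swapped. For committees of size $k$, every level that they found is $1$ or $k$. It is $k$ for Proportional Approval Voting (PAV), the Chamberlin--Courant rule (CC), their greedy variants, and Phragm\'en's sequential rule.

\subsection{Robustness in Small Electorates}

As a function of the committee size, level $k$ cannot be increased. However, the election that witnesses it for these five rules has $k^2+1$ voters, so it says nothing about electorates smaller than the committee. We ask how far the number of voters can be reduced. Equivalently, we study the robustness level as a function of the number $n$ of voters. Seen this way, the five rules behave very differently.

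\subsection{Our Results}

Our main result is a trichotomy for Thiele rules with weights $1=\omega_1\ge\omega_2\ge\cdots\ge0$. Call $t$ a \emph{drop} if $\omega_t>\omega_{t+1}$. For each of the three operations, the robustness level with $n$ voters, maximized over all committee sizes, is:
\begin{enumerate}
\item equal to $1$ if there are no drops (this is Approval Voting, and the bound is from~\cite{fgk});
\item $\Theta(n)$ if the number of drops is positive and finite, as for CC (Theorem~\ref{thm:finite});
\item between $\bigl((\frac14-o(1))\sqrt n\bigr)^n$ and $\bigl((1+o(1))\sqrt n\bigr)^n$ if there are infinitely many drops, as for PAV (Theorems~\ref{thm:upper} and~\ref{thm:infinite}).
\end{enumerate}
So the level of PAV has a bound that depends neither on the committee size nor on the number of candidates, but every such bound is superexponential in $n$. For even $k$, the smallest electorate in which one approval can replace a whole PAV committee has $(2+o(1))\log k/\log\log k$ voters. For odd $k$, we get the same threshold for replacing at least $k-1$ members. Our lower bounds on the levels of Thiele rules hold however ties are broken. The upper bounds, like the definition in~\cite{fgk}, concern the closest of the new winning committees.

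For GreedyPAV and Phragm\'en no bound in terms of $n$ exists, because four voters and a suitable tie-breaking order already give level $k$. Table~\ref{tab} collects the results for the five rules.

\begin{table}[t]
\centering
\caption{The smallest number of voters for which one operation can replace a whole committee of size $k\ge2$. Each entry holds for adding, removing, and swapping an approval. For the sequential rules, the tie-breaking order is part of the election.}
\label{tab}
\medskip
\begin{tabular}{l|c|cl}
\toprule
rule & known~\cite{fgk} & this paper & \\
\midrule
CC & $\le k^2+1$ & between $2k-2$ and $2k+1$ & Proposition~\ref{prop:cc}\\
PAV & $\le k^2+1$ & $(2+o(1))\log k/\log\log k$, for even $k$ & Corollary~\ref{cor:pav}\\
\midrule
GreedyCC & $\le k^2+1$ & between $k$ and $2k+1$ & Proposition~\ref{prop:gcc}\\
GreedyPAV & $\le k^2+1$ & at most $4$ & Theorem~\ref{thm:four}\\
Phragm\'en & $\le k^2+1$ & at most $4$ & Theorem~\ref{thm:four}\\
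\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{fgk}. We keep their plan of creating a tie between two disjoint committees and letting one extra voter resolve it. They also show that two or three voters suffice for level $k$ under Satisfaction Approval Voting, for adding and removing approvals. Zech et al.~\cite{zech} study the complexity of finding a new winning committee close to the old one, and we borrow their device of padding an election with unanimously approved candidates. Kehne et al.~\cite{kehne} design randomized proportional rules that are stable when $n$ is much larger than $k$. We are not aware of earlier work that determines robustness levels in terms of $n$.

Our upper bound applies a standard method from integer programming, in which the difference of two optimal solutions is decomposed into small, sign-compatible pieces~\cite{graver,cook,hochbaum}. Our lower bound for PAV relies on the ill-conditioned matrices of Alon and V\~u~\cite{alonvu}, which extend a construction of H{\aa}stad~\cite{hastad}. Alon and V\~u used them to build indecomposable regular multi-hypergraphs, and to test with $n$ weighings whether $n^{(1/2+o(1))n}$ coins of two possible weights are all equal. These applications inspired our construction, and our doubling step is the folklore solution of that coin problem. What we add is a way to turn such a matrix into an election with exactly two winning committees, disjoint and of a prescribed size, using only $o(n)$ further voters.

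\section{Preliminaries}

We write $[t]=\{1,\ldots,t\}$, and $\log$ denotes the binary logarithm.

\subsection{Elections and Rules}

In an election $E=(C,V)$, each voter from $V$ approves a possibly empty subset of the candidate set $C$. The number of voters who approve candidate $c$ is denoted by $\app(c)$. The \emph{utility} $u_v(W)$ of voter $v$ is the number of members of $W\subseteq C$ that $v$ approves. Given $E$ and $k\le|C|$, a rule $\R$ returns a nonempty family $\R(E,k)$ of size-$k$ winning committees.

\begin{description}
\item[Thiele Rules.] Throughout the paper, a Thiele rule is given by an infinite sequence $1=\omega_1\ge\omega_2\ge\cdots\ge0$. Put $f(u)=\omega_1+\cdots+\omega_u$, and note that $f$ is concave. The rule returns all size-$k$ committees maximizing $\score_E(W)=\sum_{v\in V}f(u_v(W))$. Approval Voting has $\omega_i=1$, PAV has $\omega_i=1/i$, and CC has $\omega_i=0$ for $i\ge2$.

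\item[Greedy Thiele Rules.] In each of $k$ rounds, these rules add a candidate who increases the score the most. GreedyCC and GreedyPAV use the weights of CC and PAV.

\item[Phragm\'en.] Each voter earns money at unit rate, starting from zero. As soon as the supporters of an unelected candidate hold one unit in total, this candidate is elected and their balances return to zero. The process ends when $k$ candidates are elected.
\end{description}
The sequential rules resolve ties by an order over the candidates. As in~\cite{fgk}, this order is given with the election, and perturbing the votes does not change it.

\subsection{Robustness Notions}

An \Add{} or \Remove{} operation inserts or deletes one approval. A \Swap{} moves one approval to another candidate within the same vote. We say that an operation \emph{touches} the one or two candidates whose approvals it changes.

\begin{definition}
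Fix a rule $\R$ and an operation type. The robustness level $\ell(n,k)$ is the maximum of
\[
\min_{W'\in\R(E',k)}|W\setminus W'|
\]
over all elections $E$ with at most $n$ voters, all elections $E'$ obtained from $E$ by one operation of this type, and all $W\in\R(E,k)$. We let $\ell(n)=\sup_k\ell(n,k)$.
\end{definition}

The level studied in~\cite{fgk} is $\sup_n\ell(n,k)$. All our numbered statements about $\ell$ hold for each of the three operation types, so we leave the type out of the notation.

\subsection{Zero-One Matrices}

We use two known facts. First, by Hadamard's bound, the determinant of a square $0/1$ matrix of order at most $d$ has absolute value at most
\[
\Delta_d=2^{-d}(d+1)^{(d+1)/2}.
\]
Second, let $\chi(d)$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with $0/1$ entries.

\begin{theorem}[Alon and V\~u~\cite{alonvu}]\label{thm:av}
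We have $\log\chi(d)\ge\frac12 d\log d-(2+o(1))d$.
\end{theorem}

We will need such matrices in the following form.

\begin{lemma}\label{lem:matrix}
For each $r\ge2$ there are an invertible matrix $M\in\{-1,1\}^{r\times r}$ and a nonnegative real vector $z$ such that $\|Mz\|_\infty\le1$ and $\|z\|_1\ge\chi(r-1)$.
\end{lemma}
\begin{proof}
Choose an invertible $0/1$ matrix $N$ of order $r-1$ and a column $y$ of $N^{-1}$ with $\|y\|_\infty=\chi(r-1)$. Let $J$ be the all-ones matrix and put
\[
M=\begin{pmatrix}1&\mathbf 1^{\top}\\ \mathbf 1&J-2N\end{pmatrix},
\qquad
z=\frac12\begin{pmatrix}-\mathbf 1^{\top}y\\ y\end{pmatrix}.
\]
Subtracting the first row from the others shows that $M$ is invertible. We have $Mz=(0,-Ny)$, and $Ny$ is a unit vector. The entries of $z$ sum to zero, so $\|z\|_1\ge2\|z\|_\infty\ge\chi(r-1)$. Finally, we negate each negative entry of $z$ together with the corresponding column of $M$.
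\end{proof}

\section{Robustness Levels of Thiele Rules}

We first prove an upper bound for all Thiele rules. Then we describe the elections behind our lower bounds, and apply them to rules with finitely many and with infinitely many drops.

\subsection{All Thiele Rules: A Bound Independent of the Committee Size}

The next lemma is a standard consequence of Cramer's rule, and we prove it for completeness. A family of vectors may contain repetitions.

\begin{lemma}\label{lem:zerosum}
Every zero-sum family of nonzero vectors from $\{0,1\}^d\cup\{0,-1\}^d$ can be partitioned into zero-sum subfamilies of size at most $2(d+1)^{(d+3)/2}$.
\end{lemma}
\begin{proof}
It suffices to bound the size of a minimal nonempty zero-sum family. Let the columns of $Z$ be its distinct vectors, of which there are fewer than $2^{d+1}$. Let $x$ list their multiplicities, so that $Zx=0$.

Among the nonzero, nonnegative vectors in $\ker Z$ supported within the support of $x$, choose $z$ with minimal support. Every kernel vector on this support is proportional to $z$. Otherwise, we could subtract a suitable multiple of it from $z$ and shrink the support. Hence $z$ has at most $d+1$ nonzero entries and, by Cramer's rule, we can scale it so that they are absolute values of minors of $Z$. Up to column signs, $Z$ is a $0/1$ matrix. Thus $z$ is integral and $\|z\|_1\le(d+1)\Delta_d$.

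Subtract from $x$ the largest multiple of $z$ that keeps it nonnegative, and repeat. The support shrinks each time, so we obtain $x=\sum_j\lambda_jz_j$ with fewer than $2^{d+1}$ terms and all $\lambda_j>0$. If some $\lambda_j\ge1$, then $z_j\le x$, and minimality gives $x=z_j$. Otherwise, $\|x\|_1\le\sum_j\|z_j\|_1$. In both cases $\|x\|_1\le2^{d+1}(d+1)\Delta_d=2(d+1)^{(d+3)/2}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every Thiele rule with nonincreasing weights has $\ell(n)\le U(n):=4(n+2)^{n/2+2}$.
\end{theorem}
\begin{proof}
Let $E$ have $n$ voters, let $E'$ arise from it by one operation, and let $W\in\R(E,k)$. Choose $W'\in\R(E',k)$ with the largest intersection with $W$. There are no nonempty sets $X\subseteq W\setminus W'$ and $Y\subseteq W'\setminus W$ of equal size such that
\begin{equation}\label{eq:exchange}
\score_E\bigl((W\setminus X)\cup Y\bigr)+\score_{E'}\bigl((W'\setminus Y)\cup X\bigr)\ge\score_E(W)+\score_{E'}(W').
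\end{equation}
Indeed, $W$ is optimal in $E$, so \eqref{eq:exchange} would make $(W'\setminus Y)\cup X$ optimal in $E'$, contrary to the choice of $W'$.

Let $u$ be the utility vector of $W$ in $E$, and let $u'$ be that of $W'$ in $E'$. Let $\gamma(c),\gamma'(c)\in\{0,1\}^n$ indicate who approves $c$ in $E$ and in $E'$. We form the following family of vectors in $\mathbb Z^{n+1}$:
\begin{enumerate}
\item $(\gamma'(c),1)$ for each $c\in W'$ that is touched or lies outside $W$;
\item $-(\gamma(c),1)$ for each $c\in W$ that is touched or lies outside $W'$;
\item $|u'_v-u_v|$ copies of $-\mathrm{sgn}(u'_v-u_v)\,e_v$ for each voter $v$, where $e_v$ is the $v$-th unit vector.
\end{enumerate}
We call the vectors of the first two kinds \emph{candidate vectors}. They sum to $(u'-u,0)$, so the whole family sums to zero. By Lemma~\ref{lem:zerosum}, it splits into zero-sum parts of size at most $G=2(n+2)^{n/2+2}$.

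Suppose that some part contains candidate vectors, and none of them comes from a touched candidate. These vectors correspond to sets $Y\subseteq W'\setminus W$ and $X\subseteq W\setminus W'$, and the last coordinate gives $|X|=|Y|>0$. Let $h=\sum_{c\in Y}\gamma(c)-\sum_{c\in X}\gamma(c)$. The rest of the part cancels $h$, so each $h_v$ lies between $0$ and $u'_v-u_v$. By concavity,
\[
f(u_v+h_v)+f(u'_v-h_v)\ge f(u_v)+f(u'_v).
\]
Summing over the voters gives \eqref{eq:exchange}, a contradiction.

At most four vectors come from touched candidates, so all candidate vectors lie in at most four parts. There are at least $2|W\setminus W'|$ of them, and hence $|W\setminus W'|\le2G=U(n)$.
\end{proof}

Voters whose ballots agree in both elections can share a coordinate in this proof. So the bound $U(n+1)$ also holds for arbitrarily large electorates with at most $n$ distinct ballots.

\subsection{Switches: A Source of Lower Bounds}

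The next definition isolates what we need from the election in~\cite{fgk}.

\begin{definition}
Let $1\le\tau<s$ be integers. An \emph{$(s,\tau)$-switch} is an election whose candidates form two disjoint sets $A$ and $B$ of size $s$, such that:
\begin{enumerate}
\item all candidates have the same number of approvals;
\item a size-$s$ committee gives every voter utility exactly $\tau$ if and only if it is $A$ or $B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:switch}
Suppose that there is an $(s,\tau)$-switch with $n$ voters, and that a Thiele rule has a drop at $\tau+q$ for some $q\ge0$. Then $\ell(n+1,s+q)\ge s$. The same holds for every rule that always returns a nonempty subfamily of this rule's winning committees.
\end{lemma}
\begin{proof}
Let $t=\tau+q$ and $k=s+q$. Add to the switch a set $Q$ of $q$ candidates approved by all $n$ voters. Then add a voter $v_0$ with an empty ballot, and call the result $E_0$.

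Each candidate from $A\cup B$ has $n\tau/s<n$ approvals. So the total utility of a size-$k$ committee $W$ is at most $qn+n\tau=nt$, with equality only if $Q\subseteq W$. Fix $\lambda$ with $\omega_{t+1}<\lambda<\omega_t$. Then $\lambda>0$, and $f(u)\le f(t)+\lambda(u-t)$ with equality only for $u=t$. Summing over the $n$ original voters, we get $\score_{E_0}(W)\le nf(t)$, with equality exactly when all of them have utility $t$. Hence the committees with the highest score are exactly $Q\cup A$ and $Q\cup B$. By symmetry, assume that our rule returns $Q\cup B$, possibly along with $Q\cup A$.

Fix $a\in A$ and $b\in B$, and let $E_c$ denote $E_0$ with the ballot of $v_0$ replaced by $\{c\}$.
\begin{description}
\item[Adding.] Passing from $E_0$ to $E_a$ gives one more point to exactly those committees that contain $a$. So $Q\cup A$ is the only winner in $E_a$.
\item[Removing.] Delete an approval of $b$ in $E_0$. No score increases, $Q\cup A$ keeps its score, and $Q\cup B$ loses $\omega_t>0$ points. Again, $Q\cup A$ is the only winner.
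\item[Swapping.] The only winner in $E_b$ is $Q\cup B$, and one swap turns $E_b$ into $E_a$.
\end{description}
In each case, all $s$ members of $B$ have to leave.
\end{proof}

\subsection{Finitely Many Drops: Linear Levels}

For $s\ge2$, place candidates $b_1,a_1,b_2,a_2,\ldots,b_s,a_s$ around a cycle. For each edge, introduce a voter who approves its two endpoints. Only the two color classes contain exactly one endpoint of every edge. So this is an $(s,1)$-switch with $2s$ voters, which we call the \emph{cycle switch}.

\begin{theorem}\label{thm:finite}
If a Thiele rule has its last drop at $t$, then $\lfloor(n-1)/2\rfloor\le\ell(n)\le tn+2$ for all $n\ge5$.
\end{theorem}
\begin{proof}
For the lower bound, apply Lemma~\ref{lem:switch} to the cycle switch with $s=\lfloor(n-1)/2\rfloor$ and $q=t-1$.

For the upper bound, take $E$, $E'$, $W$, and $W'$ as in the proof of Theorem~\ref{thm:upper}. Let $\alpha=\omega_{t+1}$ and write $f(u)=\alpha u+g(u)$. The function $g$ is nondecreasing, and it is constant for $u\ge t$. For each voter, mark $t$ members of $W$ that this voter approves in $E$, or all of them if there are fewer. Do the same for $W'$ in $E'$. Replacing an unmarked member does not decrease any voter's value of $g$.

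If $|W\setminus W'|>tn+2$, then there are unmarked and untouched candidates $c\in W\setminus W'$ and $c'\in W'\setminus W$. Replacing $c$ by $c'$ changes $\score_E(W)$ by at least $\alpha(\app(c')-\app(c))$. Replacing $c'$ by $c$ changes $\score_{E'}(W')$ by at least $\alpha(\app(c)-\app(c'))$. So \eqref{eq:exchange} holds for $X=\{c\}$ and $Y=\{c'\}$, which is impossible.
\end{proof}

For CC, the cycle switch is optimal up to three voters.

\begin{proposition}\label{prop:cc}
For CC we have $\ell(n)\le n/2+1$, and $\ell(2k+1,k)=k$ for all $k\ge2$.
\end{proposition}
\begin{proof}
The second claim follows from Lemma~\ref{lem:switch} and the cycle switch. For the first, take $E$, $E'$, $W$, and $W'$ as before, and let $j=|W'\setminus W|$. We work in $E'$. A committee \emph{covers} the voters who approve at least one of its members. A voter is \emph{private} for $c\in W'$ if $c$ is the only member of $W'$ that this voter approves.

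Each $c\in W'\setminus W$ has a private voter, since otherwise we could replace $c$ by any member of $W\setminus W'$ without loss. If $c$ has exactly one private voter, then $W$ does not cover this voter, since otherwise we could replace $c$ by a member of $W$ that the voter approves. Let $i$ be the number of candidates in $W'\setminus W$ with exactly one private voter. Then there are at least $2j-i$ private voters, and at least $i$ voters are covered by $W'$ but not by $W$.

An operation changes each score by at most one, so $\score_{E'}(W)\ge\score_{E'}(W')-2$. Hence at least $i-2$ voters are covered by $W$ but not by $W'$, and none of them is private. Altogether, $n\ge(2j-i)+(i-2)=2j-2$.
\end{proof}

\subsection{Infinitely Many Drops: Superexponential Levels}

When drops occur at high utilities, each voter can impose a linear equation that involves many candidates. This allows for switches with far fewer voters, and leads to our main construction.

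\begin{theorem}\label{thm:construction}
For every $r\ge7$ and every even $s$ with $2\le s\le\chi(r-1)$, there is an $(s,s/2)$-switch whose number of voters is at most
\[
\nu(r):=r+2\sqrt{r\ln r}+4\lceil\log(2r)\rceil+4.
\]
\end{theorem}
\begin{proof}
Let $A$ and $B$ be disjoint sets of size $s$. We identify a voter with a vector $\eps\in\{-1,1\}^{A\cup B}$, where $1$ means approval, and we write $\eps(W)=\sum_{c\in W}\eps(c)$. A size-$s$ committee $W$ gives this voter utility $s/2$ exactly if $\eps(W)=0$. A voter is \emph{balanced} if $\eps(A)=\eps(B)=0$. A size-$s$ committee is \emph{perfect} if $\eps(W)=0$ for all voters.

We need balanced voters whose vectors sum to zero, and for whom only $A$ and $B$ are perfect. We use three groups. The first two make $A$ and $B$ the only perfect committees, and the third equalizes the numbers of approvals. Let $p=\min(s,2r)$, fix a set $P\subseteq A$ of size $p$, and split $B$ into halves $B^+$ and $B^-$.

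\medskip\noindent\emph{Comparison Voters.}\quad
Let $S$ and $T$ be disjoint sets of equal size, both within $A$ or both within $B$. As $s$ is even, there is a balanced voter $\eps$ equal to $1$ on $S$ and to $-1$ on $T$. Negating $\eps$ on $S\cup T$ gives a second balanced voter $\eps'$. To \emph{compare} $S$ and $T$ means to introduce these two voters. Since $\eps(W)-\eps'(W)=2(|W\cap S|-|W\cap T|)$, every perfect $W$ then has $|W\cap S|=|W\cap T|$.

Call a set \emph{locked} if every perfect committee contains all or none of its members. A singleton is locked. If a nonempty set $P'\subsetneq P$ is locked, then we compare a subset of $P'$ with a subset $T$ of $P\setminus P'$, both of size $\min(|P'|,|P\setminus P'|)$. This locks $P'\cup T$. After $\lceil\log p\rceil$ such steps, $P$ is locked. We also compare $B^+$ and $B^-$. In total, this group has $g\le2\lceil\log(2r)\rceil+2$ voters.

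\medskip\noindent\emph{Matrix Voters.}\quad
Take $M$ and $z$ from Lemma~\ref{lem:matrix}. Multiply $z$ by $(s-p)/\|z\|_1$, which is at most $1$. Then round each entry up or down, keeping the sum, to obtain a nonnegative integer vector $x$ with $\sum_jx_j=s-p$. Each $(Mx)_i$ is even, because it has the parity of $s-p$. Moreover, $|(Mx)_i|\le p$. Indeed, if $s\le2r$ then $x=0$, and otherwise $|(Mx)_i|\le1+r\le p$.

Partition $A\setminus P$ into possibly empty sets $X_1,\ldots,X_r$ with $|X_j|=x_j$. For each $i\in[r]$, we introduce a voter $\eps_i$ as follows:
\begin{enumerate}
\item on each set $X_j$, the voter is constant and equal to $M_{ij}$;
\item on $P$, the voter has arbitrary signs that sum to $-(Mx)_i$, which is possible because $p$ and $(Mx)_i$ are even and $|(Mx)_i|\le p$;
\item on $B^+$ the voter equals $1$, and on $B^-$ it equals $-1$.
\end{enumerate}
These voters are balanced. Now let $W$ be perfect and put $y_j=|W\cap X_j|$. The contributions of $B^+$ and $B^-$ cancel, so
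\[
0=\eps_i(W)=(My)_i+\eps_i(W\cap P)\qquad\text{for all }i\in[r].
\]
Since $P$ is locked, there are two cases. If $W\cap P=\emptyset$, then $My=0$. As $M$ is invertible, $y=0$ and $W$ is disjoint from $A$. If $P\subseteq W$, then $My=Mx$, so $y=x$ and $A\subseteq W$. As $|W|=s$, we get $W=B$ or $W=A$. Introducing further balanced voters preserves this conclusion.

\medskip\noindent\emph{Equalizing Voters.}\quad
We could finish by adding the negation of every voter, but this would double the electorate and halve the exponent in our final bound. Instead, we first make the numbers of approvals nearly equal.

Negating a voter affects neither balance nor the set of perfect committees. Let us negate each matrix voter independently with probability $\frac12$. For a fixed candidate $c$, Hoeffding's inequality shows that afterwards $|\sum_i\eps_i(c)|\ge2\sqrt{r\ln r}$ with probability at most $2/r^2$. This sum is constant on each $X_j$, on $B^+$, and on $B^-$, so there are at most $r+p+2\le3r+2$ different events to avoid. For $r\ge7$ we have $2(3r+2)/r^2<1$. Hence some choice of negations avoids all of them, and we fix such a choice.

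Let $\sigma$ be the sum of the $r+g$ voters introduced so far, and let $h=\max_c|\sigma(c)|$. Then $h\le2\sqrt{r\ln r}+g$. All values $\sigma(c)$ have the same parity, so
\[
d_c=\frac{h-\sigma(c)}{2}
\]
is an integer between $0$ and $h$. Since $\sigma(A)=0$, we have $\sum_{c\in A}d_c=hs/2$.

We introduce $h$ more voters. List the members of $A$, with each $c$ repeated $d_c$ times in a row, and deal this list cyclically to the new voters as their approvals. Each of them receives $s/2$ entries, and these are distinct because $d_c\le h$. Do the same for $B$. The new voters are balanced, and their sum at $c$ is $d_c-(h-d_c)=-\sigma(c)$.

Thus every candidate is approved by exactly half of all voters. We have obtained an $(s,s/2)$-switch with $r+g+h\le\nu(r)$ voters.
\end{proof}

For large $n$, let $r$ be the largest integer with $\nu(r)+1\le n$, and let $L(n)$ be the largest even integer not exceeding $\chi(r-1)$. We have $r=n-O(\sqrt{n\log n})$, so $r\log r=n\log n-o(n)$. By Theorem~\ref{thm:av},
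\[
L(n)\ge\Bigl(\bigl(\tfrac14-o(1)\bigr)\sqrt n\Bigr)^n.
\]

\begin{theorem}\label{thm:infinite}
If a Thiele rule has infinitely many drops, then $L(n)\le\ell(n)\le U(n)$ for all large $n$. In particular, $\ell(n)=n^{(1/2+o(1))n}$. If its weights are strictly decreasing, then for all large $n$ and all $k\ge2$,
\[
\min\bigl(2\lfloor k/2\rfloor,\,L(n)\bigr)\le\ell(n,k)\le\min\bigl(k,\,U(n)\bigr).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. By Theorem~\ref{thm:construction}, for each even $s$ with $2\le s\le L(n)$ there is an $(s,s/2)$-switch with at most $n-1$ voters. For the first lower bound, let $s=L(n)$, choose a drop $t\ge s/2$, and apply Lemma~\ref{lem:switch} with $q=t-s/2$. If the weights are strictly decreasing, then every index is a drop. We apply the lemma with $s=\min(2\lfloor k/2\rfloor,L(n))$ and $q=k-s$.
\end{proof}

\begin{corollary}\label{cor:pav}
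Consider PAV, or any Thiele rule with strictly decreasing weights. For even $k\to\infty$, the smallest $n$ with $\ell(n,k)=k$ is
\[
(2+o(1))\frac{\log k}{\log\log k}.
\]
For $k$ of either parity, the same formula gives the smallest $n$ with $\ell(n,k)\ge k-1$.
\end{corollary}
\begin{proof}
In both cases, $L(n)\ge k$ is sufficient and $U(n)\ge k-1$ is necessary. Both $\log L(n)$ and $\log U(n)$ equal $(\frac12+o(1))n\log n$. Solving $(\frac12+o(1))n\log n=\log k$ for $n$ gives the formula.
\end{proof}

\section{Robustness Levels of Sequential Rules}

GreedyCC behaves much like CC.

\begin{proposition}\label{prop:gcc}
For GreedyCC we have $\ell(n)\le n$, and $\ell(2k+1,k)=k$ for all $k\ge2$.
\end{proposition}
\begin{proof}
At most $n$ rounds increase the score, and every other round takes the first unelected candidate in the tie-breaking order. So for $k>n$, the first $k-n$ candidates in this order win regardless of the votes. This gives $\ell(n)\le n$.

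Next, take the cycle switch with $s=k$ and the order $b_1\succ a_1\succ\cdots\succ b_k\succ a_k$. Form $E_0$, $E_{a_1}$, and $E_{b_1}$ as in Lemma~\ref{lem:switch}, with $q=0$. In $E_0$ and $E_{b_1}$ the rule selects $b_1,\ldots,b_k$, and in $E_{a_1}$ it selects $a_1,\ldots,a_k$. One \Add{} leads from $E_0$ to $E_{a_1}$, one \Remove{} leads back, and one \Swap{} leads from $E_{b_1}$ to $E_{a_1}$.
\end{proof}

For GreedyPAV and Phragm\'en there is no analogue of Theorem~\ref{thm:upper}. These rules can follow two different periodic patterns, and the first round decides which one they enter.

\begin{theorem}\label{thm:four}
For Phragm\'en and for every greedy Thiele rule with strictly decreasing weights, including GreedyPAV, we have $\ell(4,k)=k$ for all $k$.
\end{theorem}

\begin{figure}[t]
\centering
$\begin{array}{c|ccc|cc|c}
 & a & A_1\setminus\{a\} & A_2 & B_1 & B_2 & d\\ \hline
v_1 & \circ & \circ & & \circ & & \\
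v_2 & \circ & \circ & & & \circ & \\
v_3 & + & & \circ & \circ & & \\
v_4 & & & \circ & & \circ &
\end{array}$
\caption{The elections from the proof of Theorem~\ref{thm:four}. A circle is an approval present in both $E$ and $E'$, and the plus is the approval added in $E'$.}
\label{fig}
\end{figure}

\begin{proof}
Election $E$ has four groups $A_1$, $A_2$, $B_1$, $B_2$ of $k$ candidates each. They are approved by $\{v_1,v_2\}$, $\{v_3,v_4\}$, $\{v_1,v_3\}$, and $\{v_2,v_4\}$, respectively. There is also a candidate $d$ with no approvals. The tie-breaking order is $B_1\succ A_1\succ A_2\succ B_2\succ d$. Election $E'$ arises when $v_3$ additionally approves some $a\in A_1$ (see Figure~\ref{fig}). We claim that the committee lies within $B_1\cup B_2$ in $E$, and within $A_1\cup A_2$ in $E'$. No group can run out before the committee is complete.

Consider a greedy Thiele rule first. In $E$, when the utilities are $(j,j,j,j)$, all four groups tie and a member of $B_1$ is chosen. Then $B_2$ is strictly best, and choosing its member makes the utilities equal again. In $E'$, the rule first takes $a$, which gives utilities $(1,1,1,0)$. At utilities $(j+1,j+1,j+1,j)$ the best groups are $A_2$ and $B_2$, so a member of $A_2$ is chosen. The utilities become $(j+1,j+1,j+2,j+1)$. Now the best groups are $A_1$ and $B_2$, so a member of $A_1$ is chosen. This gives $(j+2,j+2,j+2,j+1)$, and the pattern repeats.

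For Phragm\'en we track the balances. In $E$, at each positive multiple of $\frac12$ the voters buy a member of $B_1$ and then a member of $B_2$, spending everything. In $E'$, they buy $a$ at time $\frac13$. At time $\frac23$, the groups $A_2$ and $B_2$ become affordable and a member of $A_2$ is bought. From then on, the balances follow the cycle
\[
(\tfrac13,\tfrac13,0,0)\xrightarrow{\text{wait}}(\tfrac12,\tfrac12,\tfrac16,\tfrac16)\xrightarrow{A_1}(0,0,\tfrac16,\tfrac16)\xrightarrow{\text{wait}}(\tfrac13,\tfrac13,\tfrac12,\tfrac12)\xrightarrow{A_2}(\tfrac13,\tfrac13,0,0).
\]
Along this cycle, the supporters of $B_1$, and likewise those of $B_2$, never hold more than $\frac56$ in total.

This proves the claim, and settles \Add{} and, by exchanging $E$ and $E'$, also \Remove{}. For \Swap{}, let $v_3$ approve $d$ in $E$. The outcome is unchanged, because an unelected member of $A_2$ always takes precedence over $d$. Moving this approval from $d$ to $a$ gives $E'$.
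\end{proof}

\section{Conclusion and Further Work}

Counting voters separates rules whose robustness levels all equal $k$. To replace a whole committee with one approval, CC needs about $2k$ voters, PAV needs about $2\log k/\log\log k$ (for even $k$), and GreedyPAV and Phragm\'en need at most four. Among Thiele rules with nonincreasing weights, the only possible growth rates of the level are $1$, $\Theta(n)$, and $n^{(1/2+o(1))n}$.

We leave two questions about PAV open. Our bounds place $\ell(n)^{1/n}/\sqrt n$ asymptotically between $\frac14$ and $1$, and we do not know whether it converges. We also do not know whether $(2+o(1))\log k/\log\log k$ voters suffice to replace the one remaining member when $k$ is odd.

\end{document}
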